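\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp bias and expansion for block-Hankel Gaussian matrices]
{Sharp Bias and Full Asymptotic Expansion for Complex Gaussian Block-Hankel Matrices with Bounded Spectral Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20; Secondary 15B52}
\keywords{Large random matrices, Hankel matrices, deterministic equivalents, genus expansion.}

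\begin{abstract}
Let $\m W_N$ be the $ML\times N$ matrix obtained by stacking $M$ independent $L\times N$ Hankel matrices, each built from a circular complex Gaussian stationary sequence. Assuming only that the spectral densities and the ratio $ML/N$ are bounded from above, we show that the expected resolvent of $\m W_N\m W_N^H$ lies within $\mathcal O((L/N)^2)$, in spectral norm, of the deterministic equivalent of Loubaton and Mestre. This rate was known for normalized traces, when $L=o(M^4)$ and under further conditions on the densities. We prove that the rate cannot be improved, and that it is the first step of an expansion to all orders in powers of $(L/N)^2$. The expansion holds in spectral norm for smooth test functions of polynomial growth, with constants independent of $M$, $L$ and $N$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The problem and the main results}

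We study the $ML\times N$ matrix
\[
\m W_N=\big[\m W_{1,N}^T\ \cdots\ \m W_{M,N}^T\big]^T,\qquad
\{\m W_{m,N}\}_{i,j}=w_{m,N}(i+j-1),
\]
where $1\le i\le L$ and $1\le j\le N$. The $M$ sequences $w_{m,N}$ are independent, zero mean, circular complex Gaussian, and
\[
\E\big[w_{m,N}(k)w_{m,N}^*(k')\big]=\frac{r_m(k-k')}{N},\qquad
r_m(k)=\int_0^1\mathcal S_m(\nu)e^{2\ii\pi\nu k}\,d\nu .
\]
For $z\in\C\setminus\R^+$, we put $\m Q_N(z)=(\m W_N\m W_N^H-z\m I)^{-1}$ and $\delta_z=\operatorname{dist}(z,\R^+)$. We also write
\[
c_N=\frac{ML}{N},\qquad \eps_N=\frac LN=\frac{c_N}{M}.
\]

Loubaton and Mestre \cite{LM17} approximated $\m Q_N(z)$ by the Stieltjes transform $\m T_N(z)$ of a positive matrix-valued measure $\bs\mu_N$, which is determined by the canonical equations (\ref{eq:canonical}) below. They work in the regime $M\to+\infty$, $c_N\to c>0$, with densities that are uniformly bounded from above and away from zero and that satisfy
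\begin{equation}\label{eq:summability}
\sup_M\sum_{k\in\mathbb Z}\Big(\frac1M\sum_{m=1}^M|r_m(k)|^2\Big)^{1/2}<+\infty .
\end{equation}
For uniformly bounded deterministic matrices $\m A_N$, they prove that $\frac1{ML}\tr[\m A_N(\m Q_N-\m T_N)]$ tends to $0$ almost surely, that its variance is $\mathcal O(\frac1{MN})$, and that
\begin{equation}\label{eq:LM}
\frac1{ML}\tr\big[\m A_N(\E\m Q_N(z)-\m T_N(z))\big]=\mathcal O\Big(\frac L{MN}\Big)
\qquad\text{if }\ \frac{L}{M^4}\to0 .
\end{equation}
Since $\eps_N^2=c_N\frac{L}{MN}$, the rate in (\ref{eq:LM}) is $\eps_N^2$.

We remove the restriction on $L$, the lower bound on the densities and condition (\ref{eq:summability}). We also replace the normalized trace by the spectral norm, and continue the approximation to every order. The only hypothesis is that, for two positive constants $s$ and $\bar c$,
\begin{equation}\label{eq:assumption}
0\le\mathcal S_m(\nu)\le s\quad\text{for all }m,\nu,\qquad\qquad c_N\le\bar c .
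\end{equation}
Set $\sigma_0^2=s\max(1,2\bar c)$ and $K=16\sigma_0^2$. For a measurable function $\phi:\R^+\to\C$ which is of class $\mathcal C^k$ on $[0,K]$, let
\[
|\phi|_k=\max_{0\le j\le k}\ \max_{[0,K]}|\phi^{(j)}|,\qquad
\|\phi\|_k=|\phi|_k+\sup_{\lambda\ge0}\frac{|\phi(\lambda)|}{(1+\lambda)^k}.
\]

\begin{thm}\label{thm:main}
Assume (\ref{eq:assumption}). There exist distributions $(\m D_{g,N})_{g\ge0}$, with values in the block diagonal $ML\times ML$ matrices and supported by $[0,4s\max(1,c_N)]$, that have the following properties.
\begin{itemize}
\item[(i)] $\m D_{0,N}=\bs\mu_N$.
\item[(ii)] For all $g\ge0$ and $p\ge1$,
\begin{align}
\|\m D_{g,N}(\phi)\|&\le C_g\,|\phi|_{8g+2},\label{eq:coefficients}\\
\Big\|\E\,\phi(\m W_N\m W_N^H)-\sum_{g=0}^{p-1}\eps_N^{2g}\,\m D_{g,N}(\phi)\Big\|&\le C_p\,\eps_N^{2p}\,\|\phi\|_{8p+2},\label{eq:expansion}
\end{align}
where each constant depends only on its index, on $s$ and on $\bar c$.
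\item[(iii)] If $\gamma_N=\frac1M\sum_{m=1}^M r_m(0)^3$, then
\begin{equation}\label{eq:third}
\frac1{ML}\tr\m D_{1,N}(\lambda^3)\ge\frac{\gamma_N}{(1+\bar c)^2}.
\end{equation}
\end{itemize}
\end{thm}

The moments of $\m D_{g,N}$ are finite sums: $\eps_N^{2g}\m D_{g,N}(\lambda^k)$ is the part of Wick's formula for $\E(\m W_N\m W_N^H)^k$ that comes from the pairings of genus $g$. We denote by $\m T_{g,N}(z)=\m D_{g,N}\big(\frac1{\lambda-z}\big)$ the Stieltjes transform of $\m D_{g,N}$, so that $\m T_{0,N}=\m T_N$.

\begin{cor}\label{cor:resolvent}
Assume (\ref{eq:assumption}). For all $z\in\C\setminus\R^+$ and $p\ge1$,
\begin{equation}\label{eq:resolvent}
\Big\|\E\m Q_N(z)-\sum_{g=0}^{p-1}\eps_N^{2g}\,\m T_{g,N}(z)\Big\|\le C_p\big(\delta_z^{-1}+\delta_z^{-8p-3}\big)\,\eps_N^{2p}.
\end{equation}
In particular, $\|\E\m Q_N(z)-\m T_N(z)\|\le C(\delta_z^{-1}+\delta_z^{-11})\frac L{MN}$. Conversely, there is a constant $C'=C'(s,\bar c)$ such that, whenever $\gamma_N\delta_z\ge C'$,
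\begin{equation}\label{eq:lower}
\Big|\frac1{ML}\tr\big(\E\m Q_N(z)-\m T_N(z)\big)\Big|\ge\frac{\gamma_N}{2(1+\bar c)^2|z|^4}\,\eps_N^2 .
\end{equation}
\end{cor}

Thus the order $\eps_N^2$ is attained by every model in which $\gamma_N$ stays away from zero, and in particular by all the models of \cite{LM17}. We do not claim that the number of derivatives in Theorem \ref{thm:main} is optimal.

\subsection{Motivations}

The matrix $\m W_N\m W_N^H$ is the sample covariance matrix of $M$ time series taken at $L$ consecutive lags. Statistics of its eigenvalues are used to test whether the series are independent, and a large $L$ is needed to detect correlations at long delays \cite{LM17,LM20}. To calibrate such a test, the mean of the statistic must be known with an error that does not exceed its fluctuations.

Suppose that $L$ is of order $N^\beta$ with $\beta<1$, and that $c_N\to c>0$. The fluctuations of $\frac1{ML}\tr\m Q_N(z)$ are $\mathcal O((MN)^{-1/2})$. Where (\ref{eq:lower}) applies with $\gamma_N$ bounded from below, the bias dominates them as soon as $\beta>2/3$. In that range, $\m T_N$ is not an adequate centering. Moreover, (\ref{eq:LM}) only covers $\beta<4/5$. By (\ref{eq:resolvent}), the sum of the first $p$ terms has a bias $o((MN)^{-1/2})$ when $\beta<\frac{4p-2}{4p-1}$. Finitely many corrections are therefore enough for each $\beta<1$.

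\subsection{On the literature}

The closest works are \cite{LM17} and \cite{Lou16}. The latter treats white sequences. It gives a two-term expansion of the expected normalized trace of the resolvent, with remainder $\mathcal O(L^{5/2}/(MN)^2)$, provided $L/M^2\to0$, and uses it to locate the eigenvalues. For $p=2$, (\ref{eq:resolvent}) gains a factor $\sqrt L$ on this remainder and needs no such proviso. The location of the eigenvalues is not addressed here. In \cite{LM20}, the estimate (\ref{eq:LM}) is adapted to a block normalized model and to smooth test functions, again for $\beta<4/5$.

For general Gaussian matrices, Bandeira, Boedihardjo and van Handel \cite[Theorem 2.8]{BBvH} bound in spectral norm the distance between the expected resolvent and its free counterpart. Their result applies under (\ref{eq:assumption}) for every $L$, and gives the rate $\eps_N$. This is the square root of the rate obtained here.

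Expansions to all orders for smooth test functions are known for one GUE matrix \cite{EM,HT12}, and for polynomials in independent GUE matrices \cite{Par,CGvH}. In those results the small parameter is the inverse of the size of the GUE matrices. Here the entries are strongly dependent, and the estimates have to be uniform in $L$ and in the $M$ arbitrary functions $\mathcal S_m$.

Our proof has three steps.
\begin{itemize}
\item We prove an expansion for arbitrary Gaussian Hermitian matrices, with a remainder governed by a tensor norm of the covariance (Section \ref{sec:exp}). The idea of interpolating, writing the derivative as a covariance and iterating is due to Collins, Guionnet and Parraud \cite{CGP} and to Parraud \cite{Par}. Interpolation between diagonal and full Gaussian coefficients is used in \cite{BBvH}. We carry it out between sizes $n$ and $2n$, in a way that does not increase the tensor norm.
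\item We show that this norm is $\mathcal O(\sqrt J\,\eps_N)$ for a block-Hankel matrix with $J$ distinct spectral densities (Section \ref{sec:toeplitz}). The tools are classical: the de la Vall\'ee Poussin kernel and the complex Riesz product of Salem and Zygmund (see \cite{Zyg}).
\item For $J=M$, the first two steps only give the rate $\eps_N$. We recover $\eps_N^2$ by viewing the coefficients as polynomials in the multiplicities of the densities, which reduces the problem to models with few distinct densities (Section \ref{sec:conv}). The use of Markov's inequality and of Chebyshev series is borrowed from the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTvH,CGvH}. Multinomial sampling on a grid of the simplex is a known device in polynomial optimization \cite{dKLS}.
\end{itemize}

\subsection{Assumptions, notations and background}

\textbf{Assumptions.} Condition (\ref{eq:assumption}) is in force throughout. The densities are only assumed measurable, and they may depend on $N$. All estimates hold at fixed $M,L,N\ge1$.

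\textbf{Notations.} The index $N$ is usually omitted. The symbols $\m A^T$, $\m A^*$ and $\m A^H$ stand for the transpose, the entrywise conjugate and the adjoint of $\m A$. The spectral and Frobenius norms are $\|\m A\|$ and $\|\m A\|_F$, and $\tr$ is the unnormalized trace. We write $\tau_n=\mathrm{id}\otimes\frac1n\tr$ for the normalized partial trace over a last tensor factor $\C^n$. It does not increase the spectral norm. The $L\times L$ diagonal blocks of an $ML\times ML$ matrix are denoted $\m A^{m,m}$. For a matrix of size $ML+N$, the diagonal blocks of sizes $ML$ and $N$ are denoted $[\m A]_{11}$ and $[\m A]_{22}$. Constants $C,C_k$ depend only on $s$, $\bar c$ and their index, and may change from line to line.

\textbf{Gaussian tools} (see e.g.\ \cite{PS,Led}). Let $f$ and $h$ be smooth bounded functions with bounded derivatives. If $\m y_u$ is a zero mean real Gaussian vector whose covariance matrix $\bs\Sigma_u$ is affine in $u$, then
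\begin{equation}\label{eq:interp}
\frac d{du}\E f(\m y_u)=\frac12\sum_{a,b}\frac{d(\bs\Sigma_u)_{ab}}{du}\,\E\,\partial_a\partial_bf(\m y_u).
\end{equation}
If $\m y,\m y'$ are independent zero mean Gaussian vectors with covariance $\bs\Sigma$, and $\m y^\rho=\rho\m y+\sqrt{1-\rho^2}\,\m y'$, then
\begin{equation}\label{eq:cov}
\E[f(\m y)h(\m y)]-\E f(\m y)\,\E h(\m y)=\int_0^1\sum_{a,b}\bs\Sigma_{ab}\,\E[\partial_af(\m y)\,\partial_bh(\m y^\rho)]\,d\rho .
\end{equation}
A real $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\Lambda^2)}$.

\textbf{Pairings.} A GUE matrix of size $n$ is a zero mean Gaussian Hermitian matrix $\m G$ such that $\E[\m G\m A\m G]=\frac1n\tr(\m A)\m I_n$ for all $\m A$. The genus $g(\pi)\ge0$ of a pairing $\pi$ of $\{1,\dots,2k\}$ is the integer such that the permutation $(1\,2\cdots2k)\circ\pi$ has $k+1-2g(\pi)$ cycles. The pairings of genus $0$ are the noncrossing ones. For independent GUE matrices $\m G_\alpha$ of size $n$, Wick's formula reads (see \cite[Lecture 22]{NS})
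\begin{equation}\label{eq:wick}
\E\,\tfrac1n\tr(\m G_{\alpha_1}\cdots\m G_{\alpha_{2k}})=\sum_{\pi:\ \alpha\sim\pi}n^{-2g(\pi)},
\end{equation}
where $\alpha\sim\pi$ means that $\alpha_i=\alpha_j$ for each pair $\{i,j\}$ of $\pi$. The number $e_g(k)$ of pairings of genus $g$ satisfies the recursion of Harer and Zagier \cite{HZ},
\[
(k+1)e_g(k)=(4k-2)e_g(k-1)+(k-1)(2k-1)(2k-3)e_{g-1}(k-2).
\]
Hence $e_g(k)\le4e_g(k-1)+4k^2e_{g-1}(k-2)$, and by induction
\begin{equation}\label{eq:count}
e_g(k)\le4^kk^{3g},\qquad k\ge1 .
\end{equation}

\textbf{Two facts from analysis.} By the Paley--Wiener--Schwartz theorem, an entire function of exponential type at most $a$, with polynomial growth on $\R$, is the Fourier transform of a distribution supported by $[-a,a]$. By Markov's inequality, a polynomial $R$ of degree at most $q$ satisfies $\max_{[0,a]}\|R'\|\le\frac{2q^2}a\max_{[0,a]}\|R\|$. The case of matrix coefficients follows from the real case by applying real linear forms.

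\section{Toeplitzification operators and their tensor norm}\label{sec:toeplitz}

Let $\m d_R(\nu)=(1,e^{2\ii\pi\nu},\dots,e^{2\ii\pi(R-1)\nu})^T$ and $\m a_R=\m d_R/\sqrt R$. Parseval's identity gives the usual bound on Toeplitz matrices,
\begin{equation}\label{eq:toeplitz}
\Big\|\int_0^1f\,\m d_R\m d_R^H\,d\nu\Big\|\le\sup|f| .
\end{equation}
The operators of \cite{LM17} are defined, for $\m B$ of size $N$ and $\m A$ of size $ML$, by
\begin{align*}
\Psi(\m B)&=\diag_{m\le M}\Big(\int_0^1\mathcal S_m\;(\m a_N^H\m B\m a_N)\;\m d_L\m d_L^H\,d\nu\Big),\\
\overline\Psi(\m A)&=\frac1M\sum_{m=1}^M\int_0^1\mathcal S_m\;(\m a_L^H\m A^{m,m}\m a_L)\;\m d_N\m d_N^H\,d\nu .
\end{align*}
By (\ref{eq:toeplitz}), both have norm at most $s$. A computation of the entries shows that $\E[\m W\m B\m W^H]=\Psi(\m B^T)$ and $\E[\m W^H\m A\m W]=c_N\overline\Psi(\m A)^T$. We introduce
\begin{equation}\label{eq:X}
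\m X=\begin{bmatrix}0&\m W\\ \m W^H&0\end{bmatrix},\qquad \eta(\m A)=\E[\m X\m A\m X].
\end{equation}
By circularity, the off-diagonal blocks of $\eta(\m A)$ vanish, so that
\begin{equation}\label{eq:eta}
\eta(\m A)=\diag\big(\Psi([\m A]_{22}^T),\ c_N\overline\Psi([\m A]_{11})^T\big),\qquad
\|\eta(\m A)\|\le s\max(1,c_N)\|\m A\| .
\end{equation}

Every linear map $\theta$ on the matrices of a given size can be written as a finite sum $\theta(\m A)=\sum_k\m B_k\tr(\m C_k\m A)$. We call the list $(\m B_k,\m C_k)$ a \emph{representation} of $\theta$, and $\sum_k\|\m B_k\|\|\m C_k\|$ its \emph{cost}. The smallest possible cost is denoted $\|\theta\|_*$. This is a projective tensor norm, and the minimum is attained because the dimension is finite.

\begin{prop}\label{prop:norm}
If there are at most $J$ distinct functions among $\mathcal S_1,\dots,\mathcal S_M$, then $\|\eta\|_*\le30\,s\sqrt J\,\eps$.
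\end{prop}

\begin{proof}
With $\m S(\nu)=\diag(\mathcal S_1(\nu),\dots,\mathcal S_M(\nu))$, we have
\begin{equation}\label{eq:WBW}
\E[\m W\m A\m W^H]=\frac1N\int_0^1\big(\m S\otimes\m d_L\m d_L^H\big)\,\tr\big(\m d_N^*\m d_N^T\m A\big)\,d\nu .
\end{equation}
We shall write each factor of $\m S\otimes\m d_L\m d_L^H$ as an average of constant matrices multiplied by bounded scalar functions of $\nu$.

Let $F_R(\nu)=\sum_{|k|<R}(1-|k|/R)e^{2\ii\pi k\nu}\ge0$ be the Fej\'er kernel. For $0\le j<3L$, put
\[
\nu_j=\frac j{3L},\qquad v_j(\nu)=\frac1{3L}(2F_{2L}-F_L)(\nu-\nu_j).
\]
The Fourier coefficients of $2F_{2L}-F_L$ equal $1$ for $|k|\le L$ and $0$ for $|k|\ge2L$. Therefore $\sum_jv_j(\nu)e^{2\ii\pi l\nu_j}=e^{2\ii\pi l\nu}$ for $|l|<L$. As $\sum_jF_R(\nu-\nu_j)=3L$ for $R\le3L$, we also have $\sum_j|v_j(\nu)|\le3$. Take independent uniform signs $e_j$, and set
\[
\m B_e=\sum_je_j\,\m d_L(\nu_j)\m d_L^H(\nu_j),\qquad f_e(\nu)=\sum_je_jv_j(\nu).
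\]
Then $\m d_L(\nu)\m d_L^H(\nu)=\E_e[f_e(\nu)\m B_e]$ and $|f_e|\le3$. Since $\sum_j\m d_L(\nu_j)\m d_L^H(\nu_j)=3L\,\m I_L$, it also holds that $\|\m B_e\|\le3L$.

Next, write $\m S=\sum_{k=1}^J\mathcal S^{(k)}\bs\Pi_k$, where $0\le\mathcal S^{(k)}\le s$ and the $\bs\Pi_k$ are mutually orthogonal diagonal projections. With further independent signs $e'_k$, set
\[
\m B'_{e'}=\sum_ke'_k\bs\Pi_k,\qquad
f'_{e'}(\nu)=s\sqrt J\ \mathrm{Im}\prod_{k=1}^J\Big(1+\frac{\ii e'_k\mathcal S^{(k)}(\nu)}{s\sqrt J}\Big).
\]
Expanding the product gives $\E_{e'}[e'_kf'_{e'}]=\mathcal S^{(k)}$, so that $\m S(\nu)=\E_{e'}[f'_{e'}(\nu)\m B'_{e'}]$. Moreover, $\|\m B'_{e'}\|\le1$ and $|f'_{e'}|\le s\sqrt J(1+1/J)^{J/2}\le\frac53s\sqrt J$.

Inserting both averages in (\ref{eq:WBW}), we get
\[
\E[\m W\m A\m W^H]=\frac1N\,\E_{e,e'}\big[(\m B'_{e'}\otimes\m B_e)\tr(\m C_{e,e'}\m A)\big],\qquad
\m C_{e,e'}=\int_0^1f_ef'_{e'}\,\m d_N^*\m d_N^T\,d\nu .
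\]
By (\ref{eq:toeplitz}), $\|\m C_{e,e'}\|\le5s\sqrt J$. The cost of this finite sum is thus at most $15s\sqrt JL/N$. The identity $\tr(\m A'\,\m W\m A\m W^H)=\tr(\m A\,\m W^H\m A'\m W)$ shows that $\m A'\mapsto\E[\m W^H\m A'\m W]$ is represented by the same pairs of matrices, taken in the opposite order. We complete the matrices by zero blocks and add the two costs.
\end{proof}

\section{Fluctuation evaluations}

The variance bound of \cite{LM17} uses only the upper bound on the densities. We record the corresponding tail bound, which turns our estimates on expectations into estimates on the random resolvent.

\begin{lem}\label{lem:conc}
For every deterministic matrix $\m A$ with $\|\m A\|\le1$, every $z\in\C\setminus\R^+$ and every $t>0$,
\[
\mathbb P\Big(\Big|\frac1{ML}\tr\big[\m A(\m Q(z)-\E\m Q(z))\big]\Big|>\frac{4t\sqrt{s|z|}}{\delta_z^2\sqrt{MN}}\Big)\le4e^{-t^2}.
\]
\end{lem}

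\begin{proof}
The vector $(w_m(k))_{k<N+L}$ can be written $(2N)^{-1/2}\m R_m^{1/2}(\m y_m+\ii\m y'_m)$, where $\m y_m,\m y_m'$ are independent standard real Gaussian vectors and $\|\m R_m\|\le s$. Each $w_m(k)$ occurs at most $L$ times in $\m W$. For the Frobenius norm, $\m W$ is thus a $\sqrt{sL/(2N)}$-Lipschitz function of these vectors. Next, $d\m Q=-\m Q(d\m W\,\m W^H+\m W\,d\m W^H)\m Q$, where $\|\m Q\|\le\delta_z^{-1}$ and
\[
\|\m Q\m W\|^2=\|\m W^H\m Q\|^2\le\sup_{\lambda\ge0}\frac{\lambda}{|\lambda-z|^2}\le\frac{2|z|}{\delta_z^2}.
\]
Since $\|\m A\|_F\le\sqrt{ML}$, the function $\frac1{ML}\tr(\m A\m Q)$ is $\Lambda$-Lipschitz with $\Lambda^2=4s|z|/(\delta_z^4MN)$. Gaussian concentration, applied to its real and imaginary parts, gives the result.
\end{proof}

Together with (\ref{eq:resolvent}), this shows that, for fixed $z$ and $p$,
\[
\frac1{ML}\tr\Big[\m A\Big(\m Q(z)-\sum_{g<p}\eps^{2g}\m T_g(z)\Big)\Big]=\mathcal O_P\Big(\frac1{\sqrt{MN}}+\eps^{2p}\Big).
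\]
By the Borel--Cantelli lemma, the left hand side tends to $0$ almost surely whenever $L/N\to0$.

\section{Expectation of products of Gaussian exponentials}\label{sec:exp}

The Hankel structure plays no role in this section. A \emph{word} of size $d$ is a list $\omega=(\m U_0,\m X_1,\m U_1,\dots,\m X_r,\m U_r)$ of $d\times d$ matrices. The $\m U_j$ are deterministic with $\|\m U_j\|\le1$, and the $\m X_j$ are Hermitian, zero mean and jointly Gaussian. The law of $(\m X_j)$ is determined by the \emph{covariance maps} $\eta_{jl}(\m A)=\E[\m X_j\m A\m X_l]$. Indeed, if $(\m B_k,\m C_k)$ represents $\eta_{jl}$, then
\begin{equation}\label{eq:contraction}
\E[(\m X_j)_{ab}(\m X_l)_{a'b'}]=\sum_k(\m B_k)_{ab'}(\m C_k)_{a'b},\qquad
\E[\m X_j\tr(\m X_l\m A)]=\sum_k\m B_k\m A\m C_k .
\end{equation}
The first formula shows that $(\m C_k,\m B_k)$ represents $\eta_{lj}$, whence $\|\eta_{jl}\|_*=\|\eta_{lj}\|_*$. We set
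\[
\kappa(\omega)=\sum_{j,l=1}^r\|\eta_{jl}\|_* .
\]

Write $\m X_j=\sum_\alpha\xi_\alpha\m A_{j,\alpha}$, with independent standard real Gaussian variables $\xi_\alpha$ and Hermitian matrices $\m A_{j,\alpha}$. The \emph{amplification} of order $n$ of this family is $\m X_j^{[n]}=\sum_\alpha\m A_{j,\alpha}\otimes\m G_\alpha$, where the $\m G_\alpha$ are independent GUE matrices of size $n$. Its covariance maps are represented by $(\frac1n\m B_k\otimes\m I_n,\m C_k\otimes\m I_n)$. From now on, deterministic matrices are tensored with identity matrices without mention. We define
\[
\m F_\omega(n)=\tau_n\,\E\big[\m U_0e^{\ii\m X_1^{[n]}}\m U_1\cdots e^{\ii\m X_r^{[n]}}\m U_r\big].
\]
The value $n=1$ corresponds to the original matrices.

\begin{prop}\label{prop:words}
For each word $\omega$, there exist matrices $(\m H_g(\omega))_{g\ge0}$ such that, for all $n\ge1$ and $p\ge0$,
\begin{equation}\label{eq:words}
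\Big\|\m F_\omega(n)-\sum_{g=0}^{p-1}\frac{\m H_g(\omega)}{n^{2g}}\Big\|\le\frac1{p!}\Big(\frac{\kappa(\omega)^2}{8n^2}\Big)^p .
\end{equation}
Moreover, $\|\m H_g(\omega)\|\le(\kappa(\omega)^2/8)^g/g!$.
\end{prop}

The proof occupies the next two subsections.

\subsection{Doubling the dimension}

\begin{lem}\label{lem:doubling}
Let $\omega$ be a word of size $d$, and $\kappa=\kappa(\omega)$. There exist positive measures $(\mathfrak m_u)_{1/2\le u\le1}$ on words of size $2d$, not depending on $n$, such that
\begin{equation}\label{eq:doubling}
\m F_\omega(n)-\m F_\omega(2n)=\frac1{n^2}\int_{1/2}^1\int\tau_2\big(\m F_{\omega'}(n)\big)\,d\mathfrak m_u(\omega')\,du
\end{equation}
for all $n\ge1$. The measure $\mathfrak m_u$ has mass at most $u\kappa^2/4$, and it is carried by words with $\kappa(\omega')\le u\kappa$.
\end{lem}

The integral against $\mathfrak m_u$ stands for an explicit finite sum of integrals over five real parameters.

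\begin{proof}
\emph{The interpolation.} Replace each $\xi_\alpha$ by an independent $2\times2$ Gaussian Hermitian matrix $\bs\Xi_\alpha$. Its entries on and above the diagonal are independent, the diagonal ones have variance $u$, and the off-diagonal one is circular with variance $1-u$. With $\m Z=\diag(1,-1)$, the covariance map of $\bs\Xi_\alpha$ is
\begin{equation}\label{eq:theta}
\theta_u(\m A)=\tfrac12\,\m I_2\tr(\m A)+(u-\tfrac12)\,\m Z\tr(\m Z\m A).
\end{equation}
This representation has cost $u$. The matrices $\m X_{j,u}=\sum_\alpha\m A_{j,\alpha}\otimes\bs\Xi_\alpha$ have covariance maps $\eta_{jl}\otimes\theta_u$. We fix an optimal representation of each $\eta_{jl}$. Its tensor product with (\ref{eq:theta}) is a representation of $\eta_{jl}\otimes\theta_u$, of cost $u\|\eta_{jl}\|_*$.

Let $\m Y_j=\m X_{j,u}^{[n]}$, $\m V=\m U_0e^{\ii\m Y_1}\m U_1\cdots e^{\ii\m Y_r}\m U_r$ and $\m f(u)=\tau_{2n}\E\m V$. For $u=1$, the family $(\m Y_j)$ is the direct sum of two independent copies of $(\m X_j^{[n]})$. For $u=\frac12$, it has the covariance maps of $(\m X_j^{[2n]})$. Hence
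\[
\m F_\omega(n)-\m F_\omega(2n)=\int_{1/2}^1\m f'(u)\,du .
\]

\emph{The derivative.} We view $\m V$ as an ordered product over the time interval $[0,r]$, in which $e^{\ii\m Y_j}$ is spread uniformly over $(j-1,j)$ and $\m U_j$ sits at time $j$. Let $\m V(t,t')$ be the part of this product between times $t$ and $t'$. For instance, $\m V(t,t')=e^{\ii(t'-t)\m Y_j}$ if $j-1<t<t'<j$, and $\m V=\m V(0,t)\m V(t,r)$ if $t$ is not an integer. By Duhamel's formula, the derivative of $\m V(t,t')$ in a Hermitian direction $(\m E_j)$ is
\begin{equation}\label{eq:duhamel}
\ii\int_t^{t'}\m V(t,t'')\,\m E_{\lceil t''\rceil}\,\m V(t'',t')\,dt'' .
\end{equation}
In particular, derivatives of all orders are bounded, and the second derivative of $\m V$ is
\[
-2\int_{t_1<t_2}\m V(0,t_1)\,\m E_{\lceil t_1\rceil}\m V(t_1,t_2)\,\m E_{\lceil t_2\rceil}\m V(t_2,r)\,dt_1dt_2 .
\]
The derivative in $u$ of (\ref{eq:theta}) is $\m Z\tr(\m Z\m A)$. If $(\m B_k,\m C_k)$ is the chosen representation of $\eta_{\lceil t_1\rceil\lceil t_2\rceil}$, formula (\ref{eq:interp}) therefore gives
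\begin{equation}\label{eq:fprime}
\m f'(u)=-\frac1n\int_{t_1<t_2}\sum_k\tau_{2n}\E[\bs\Omega\,\psi]\,dt_1dt_2,
\end{equation}
where the matrix $\bs\Omega$ and the scalar $\psi$ are
\[
\bs\Omega=\m V(0,t_1)(\m B_k\otimes\m Z)\m V(t_2,r),\qquad
\psi=\tr\big[(\m C_k\otimes\m Z)\m V(t_1,t_2)\big].
\]

\emph{The covariance.} Conjugation by the matrix that exchanges the two coordinates of $\C^2$ preserves the law of $(\m Y_j)$, fixes the $\m U_j$, and turns $\m C_k\otimes\m Z$ into its opposite. Hence $\E\psi=0$, and $\E[\bs\Omega\psi]$ can be computed by (\ref{eq:cov}).

Let $\m V^\rho$ be defined as $\m V$, from $\m Y_j^\rho=\rho\m Y_j+\sqrt{1-\rho^2}\,\m Y_j'$, where $(\m Y'_j)$ is an independent copy of $(\m Y_j)$. For $t_3\in[0,r]\setminus[t_1,t_2]$, let $\bs\Omega=\bs\Omega_-\bs\Omega_+$ be the factorization obtained by cutting $\bs\Omega$ at time $t_3$. By (\ref{eq:duhamel}), the derivatives of $\bs\Omega$ and of $\psi$ in the direction $(\m E_j)$ are
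\[
\ii\int_{t_3\notin[t_1,t_2]}\bs\Omega_-\m E_{\lceil t_3\rceil}\bs\Omega_+\,dt_3,\qquad
\ii\int_{t_1}^{t_2}\tr\big[\m E_{\lceil t_4\rceil}\m V(t_4,t_2)(\m C_k\otimes\m Z)\m V(t_1,t_4)\big]\,dt_4 .
\]
Let $(\m B'_l,\m C'_l)$ be the chosen representation of $\eta_{\lceil t_3\rceil\lceil t_4\rceil}\otimes\theta_u$. From (\ref{eq:cov}) and the second formula in (\ref{eq:contraction}), we obtain
\begin{equation}\label{eq:second}
\E[\bs\Omega\psi]=-\frac1n\int_0^1\int_{t_3\notin[t_1,t_2]}\int_{t_1}^{t_2}\sum_l\E[\bs\Theta]\,dt_4\,dt_3\,d\rho,
\end{equation}
where
\[
\bs\Theta=\bs\Omega_-\,\m B'_l\,\m V^\rho(t_4,t_2)\,(\m C_k\otimes\m Z)\,\m V^\rho(t_1,t_4)\,\m C'_l\,\bs\Omega_+ .
\]

\emph{The new words.} Divide $\m B_k,\m C_k,\m B'_l,\m C'_l$ by their norms, and put the product of the four norms in the measure. Then $\bs\Theta$ becomes the amplified product attached to a word $\omega'$ of size $2d$. This word does not depend on $n$, and $\tau_{2n}\E\bs\Theta=\tau_2(\m F_{\omega'}(n))$. Thus (\ref{eq:fprime}) and (\ref{eq:second}) give (\ref{eq:doubling}).

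The Gaussian matrices of $\omega'$ are of the form $\ell\,\m X_{j,u}$ or $\ell\,\m X^\rho_{j,u}$, where $\ell$ is the length of one of the pieces into which $t_1,\dots,t_4$ cut $(j-1,j)$. For each $j$, these lengths add up to $1$. The covariance map of two such matrices is $\ell\ell'\,\eta_{jj'}\otimes\theta_u$, multiplied by $1$ or by $\rho$. Consequently, $\kappa(\omega')\le u\kappa$.

Finally, the function $\kappa(t,t')=\|\eta_{\lceil t\rceil\lceil t'\rceil}\|_*$ is symmetric, and its integral over $[0,r]^2$ is $\kappa$. Its integral over a set that is disjoint from its image under $(t,t')\mapsto(t',t)$ is thus at most $\kappa/2$. The mass of $\mathfrak m_u$ is therefore
\[
\int_{t_1<t_2}\kappa(t_1,t_2)\Big(\int_{t_3\notin[t_1,t_2]}\int_{t_1}^{t_2}u\,\kappa(t_3,t_4)\,dt_4dt_3\Big)dt_1dt_2\le\frac{u\kappa^2}4 .\qedhere
\]
\end{proof}

\subsection{Control of the errors}

We prove (\ref{eq:words}) by induction on $p$, for words of all sizes at once. For $p=0$, it says that $\|\m F_\omega(n)\|\le1$, which is clear.

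The coefficients of an expansion such as (\ref{eq:words}) are obtained from $\m F_\omega$ by successive limits as $n\to\infty$. They are thus unique, independent of $p$, and measurable in any parameter on which $\omega$ depends measurably. Multiplying (\ref{eq:words}) at order $g$ by $n^{2g}$, and using order $g+1$ to pass to the limit, gives the stated bound on $\m H_g(\omega)$.

Suppose that (\ref{eq:words}) holds up to order $p-1$. We apply it at order $p-1$ to the words $\omega'$ in (\ref{eq:doubling}). The coefficients that occur are bounded, hence integrable, and we get
\[
\m F_\omega(n)-\m F_\omega(2n)=\sum_{g=1}^{p-1}\frac{\m H'_g}{n^{2g}}+\bs\Delta(n),
\]
where the $\m H'_g$ do not depend on $n$ and
\[
\|\bs\Delta(n)\|\le\frac1{n^2}\int_{1/2}^1\frac{u\kappa^2}4\,\frac1{(p-1)!}\Big(\frac{u^2\kappa^2}{8n^2}\Big)^{p-1}du
=\frac{1-4^{-p}}{p!}\Big(\frac{\kappa^2}{8n^2}\Big)^p .
\]
The limit $\m H_0(\omega)=\lim_{n\to\infty}\m F_\omega(n)$ exists. To see this, expand the exponentials and use (\ref{eq:wick}). This expresses $\m F_\omega(n)$ as a power series in $n^{-2}$, whose coefficients have total norm at most $\sum_k\frac{(2k-1)!!}{(2k)!}\big(\sum_{j,\alpha}\|\m A_{j,\alpha}\|\big)^{2k}<+\infty$.

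We now add the above identities at $n,2n,4n,\dots$ Since $\sum_{j\ge0}4^{-jp}=(1-4^{-p})^{-1}$, this gives (\ref{eq:words}) at order $p$, with $\m H_g(\omega)=\m H'_g/(1-4^{-g})$ for $1\le g<p$. Proposition \ref{prop:words} is proved.

\section{The deterministic equivalents of all orders}\label{sec:equiv}

We return to the matrix (\ref{eq:X}). Write $\m X=\sum_\alpha\xi_\alpha\m A_\alpha$ and $\sigma^2=\|\sum_\alpha\m A_\alpha^2\|=\|\eta(\m I)\|$. By (\ref{eq:eta}), $\sigma^2\le s\max(1,c_N)$. For a pairing $\pi$ of $\{1,\dots,2k\}$, put
\begin{equation}\label{eq:Api}
\m A_\pi=\sum_{\alpha\sim\pi}\m A_{\alpha_1}\cdots\m A_{\alpha_{2k}}=\E\big[\m X_{(1)}\cdots\m X_{(2k)}\big].
\end{equation}
In the last expression, each pair of $\pi$ carries its own independent copy of $\m X$. We have the known inequality (cf.\ \cite{HT99,Buc})
\begin{equation}\label{eq:buchholz}
\|\m A_\pi\|\le\sigma^{2k}.
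\end{equation}
Indeed, read the product from right to left, and store the index $\alpha$ of each pair in an auxiliary tensor factor between its two occurrences. Then $\m A_\pi$ is a product of $2k$ operators. Each of them is, up to an identity factor, the block column $(\m A_\alpha)_\alpha$ or its adjoint, and so has norm $\sigma$.

Define linear maps $\bs\Gamma_g$ on polynomials by
\[
\bs\Gamma_g(1)=\delta_{g,0}\m I,\qquad \bs\Gamma_g(x^{2k})=\sum_{\pi:\ g(\pi)=g}\m A_\pi,\qquad \bs\Gamma_g(x^{2k+1})=0 .
\]
Let $\mathcal I=[-3\sigma_0,3\sigma_0]$. We fix a smooth function $\chi:\R\to[0,1]$, supported in the interior of $\mathcal I$ and equal to $1$ near $[-2\sigma_0,2\sigma_0]$.

\begin{prop}\label{prop:gamma}
Each $\bs\Gamma_g$ extends to a distribution supported by $[-2\sigma,2\sigma]$. If there are at most $J$ distinct densities, then, for $p\ge0$ and $f\in\mathcal C^{4p+1}(\mathcal I)$,
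\begin{equation}\label{eq:gamma}
\|\bs\Gamma_p(f)\|+\Big\|\E(\chi f)(\m X)-\sum_{g<p}\bs\Gamma_g(f)\Big\|\le C_p\,(J\eps^2)^p\,\|f\|_{\mathcal C^{4p+1}(\mathcal I)} .
\end{equation}
This remains true if the condition $c_N\le\bar c$ is relaxed to $c_N\le2\bar c$.
\end{prop}

\begin{proof}
The condition $c_N\le2\bar c$ ensures that $\sigma\le\sigma_0$. Set
\[
\m H_g(t)=\sum_{k\ge0}\frac{(\ii t)^k}{k!}\,\bs\Gamma_g(x^k).
\]
By (\ref{eq:count}) and (\ref{eq:buchholz}), $\m H_g$ is entire, of exponential type at most $2\sigma$. By (\ref{eq:wick}),
\[
\tau_n\E\,e^{\ii t\m X^{[n]}}=\sum_{g\ge0}n^{-2g}\m H_g(t),
\]
with absolute convergence for $n\ge1$. For real $t$, the $\m H_g(t)$ are therefore the coefficients attached by Proposition \ref{prop:words} to the word $(\m I,t\m X,\m I)$, for which $\kappa=t^2\|\eta\|_*$. Taking $n=1$, we obtain
\begin{equation}\label{eq:fourier}
\max\Big(\|\m H_p(t)\|,\ \Big\|\E\,e^{\ii t\m X}-\sum_{g<p}\m H_g(t)\Big\|\Big)\le\frac{t^{4p}\|\eta\|_*^{2p}}{8^p\,p!}.
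\end{equation}
The Paley--Wiener--Schwartz theorem provides a distribution, supported by $[-2\sigma,2\sigma]$, that maps $e^{\ii tx}$ to $\m H_g(t)$. Differentiation at $t=0$ shows that it extends $\bs\Gamma_g$.

For smooth $f$, write $(\chi f)(x)=\int\varphi(t)e^{\ii tx}dt$. Then $\bs\Gamma_g(f)=\bs\Gamma_g(\chi f)=\int\varphi(t)\m H_g(t)\,dt$. The Cauchy--Schwarz inequality and Plancherel's identity give
\[
\int(1+|t|)^{4p}|\varphi(t)|\,dt\le C_p\|f\|_{\mathcal C^{4p+1}(\mathcal I)} .
\]
We integrate (\ref{eq:fourier}) against $|\varphi|$ and use Proposition \ref{prop:norm}, whose proof does not involve $\bar c$. This gives (\ref{eq:gamma}) for smooth $f$, and the general case follows by density.
\end{proof}

The distributions of Theorem \ref{thm:main} are defined by
\begin{equation}\label{eq:defD}
\m D_g(\phi)=\eps^{-2g}\,\big[\bs\Gamma_g\big(\phi(x^2)\big)\big]_{11} .
\end{equation}
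They are supported by $[0,4\sigma^2]$. The law of $\m W$ does not change if each $\m W_m$ is multiplied by its own complex number of modulus $1$. By (\ref{eq:Api}), the matrices $[\m A_\pi]_{11}$ are thus block diagonal. By density of polynomials, so is $\m D_g(\phi)$.

We now identify $\m D_0$. The canonical equations of \cite{LM17} are
\begin{equation}\label{eq:canonical}
\m T(z)=-\frac1z\Big(\m I_{ML}+\Psi\big(\widetilde{\m T}(z)^T\big)\Big)^{-1},\qquad
\widetilde{\m T}(z)=-\frac1z\Big(\m I_N+c_N\overline\Psi\big(\m T(z)\big)^T\Big)^{-1},
\end{equation}
for $z\in\C\setminus\R^+$. The unknowns are Stieltjes transforms of positive matrix-valued measures on $\R^+$ with total mass $\m I$. Existence and uniqueness are proved in \cite{LM17} under the assumptions of that paper, and in \cite{HRS} for general equations of this type. We include the short argument needed under (\ref{eq:assumption}).

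\begin{prop}\label{prop:canonical}
System (\ref{eq:canonical}) has exactly one solution in this class, and $\m T$ is the Stieltjes transform of $\m D_0$.
\end{prop}

\begin{proof}
For smooth compactly supported $f$, (\ref{eq:words}) with $p=1$ gives $\bs\Gamma_0(f)=\lim_n\tau_n\E f(\m X^{[n]})$. Hence $\bs\Gamma_0$ is a positive measure, and its total mass is $\m I$. Its even moments $\bs\Lambda_k=\bs\Gamma_0(x^{2k})$ have zero off-diagonal blocks. Therefore $\m G(z)=\bs\Gamma_0\big(\frac1{x^2-z}\big)$ has the form $\diag(\m T(z),\widetilde{\m T}(z))$, with $\m T$ and $\widetilde{\m T}$ in the required class.

Sorting the noncrossing pairings according to the partner of $1$ gives $\bs\Lambda_k=\sum_{j<k}\eta(\bs\Lambda_j)\bs\Lambda_{k-1-j}$ for $k\ge1$. As $\m G(z)=-\sum_k\bs\Lambda_kz^{-k-1}$ for large $|z|$, we obtain
\[
-z\big(\m I+\eta(\m G(z))\big)\m G(z)=\m I .
\]
By analyticity, this holds on $\C\setminus\R^+$. In view of (\ref{eq:eta}), it is exactly (\ref{eq:canonical}).

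If $\m G'$ corresponds to another solution, then $\m G-\m G'=z\,\m G\,\eta(\m G-\m G')\,\m G'$. For $z<0$, this implies $\|\m G-\m G'\|\le\sigma_0^2|z|^{-1}\|\m G-\m G'\|$. Thus $\m G=\m G'$ on $(-\infty,-\sigma_0^2)$, and hence everywhere.
\end{proof}

This establishes item (i) of Theorem \ref{thm:main}.

\section{Convergence at the sharp rate}\label{sec:conv}

Without further information, (\ref{eq:gamma}) must be used with $J=M$. Since $M\eps^2=c_N\eps$, each order then gains a factor $\eps$ instead of $\eps^2$. The next result shows that, for a polynomial test function, $J$ can be replaced by a power of the degree. Let $h_q$ be the Chebyshev polynomial of degree $q$ of the interval $[0,K]$, defined by $h_q(K\cos^2(\vartheta/2))=\cos q\vartheta$. We have $h_q(x^2)=\cos(2q\arccos\frac x{4\sigma_0})$, and $|x|\le\frac34\cdot4\sigma_0$ on $\mathcal I$. Therefore,
\begin{equation}\label{eq:cheb}
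\|h_q(x^2)\|_{\mathcal C^k(\mathcal I)}\le C_k\,q^k,\qquad q\ge1 .
\end{equation}

\begin{prop}\label{prop:sharp}
For all $g\ge0$ and $q\ge1$,
\begin{equation}\label{eq:sharp}
\|\m D_g(h_q)\|\le C_g\,q^{4g+1}\min(M,q^4)^g .
\end{equation}
\end{prop}

\subsection{Proof of (\ref{eq:sharp})}

We need two lemmas. Fix $m_0\le M$. For a vector $\m k$ of $M$ nonnegative integers, consider the block-Hankel model with the same $L$ and $N$ that consists of
\begin{itemize}
\item one distinguished block with density $\mathcal S_{m_0}$, and
\item for each $m$, $k_m$ further blocks with density $\mathcal S_m$,
\end{itemize}
all blocks being independent. Let $\m P(\m k)$ be the distinguished $L\times L$ diagonal block of the matrix $\m D_g(h_q)$ of this model.

\begin{lem}\label{lem:poly}
$\m P(\m k)$ is a polynomial in $\m k$ of degree at most $q$.
\end{lem}

\begin{proof}
Give the label $0$ to the distinguished block. Let $\pi$ be a pairing of $2j$ points, with $1\le j\le q$. By (\ref{eq:Api}), the distinguished diagonal block of $[\m A_\pi]_{11}$ is
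\[
\sum_{b_1,\dots,b_{j-1}}\E\big[\m W_{0,(1)}\m W^H_{b_1,(2)}\m W_{b_1,(3)}\cdots\m W_{b_{j-1},(2j-1)}\m W^H_{0,(2j)}\big],
\]
where each $b_i$ runs over all the blocks. A term vanishes unless the two positions of each pair of $\pi$ carry the same label. These constraints split the variables $b_i$ into classes. Some variables are forced to equal $0$, and each of the remaining classes, of which there are at most $j-1$, takes an arbitrary common label.

Different pairs of $\pi$ use independent copies of $\m W$. The value of a term therefore depends only on the densities attached to the classes, and not on whether two classes take the same label. Summing over the label of a class thus amounts to summing over $m\le M$ with the weight $k_m+\delta_{m,m_0}$. The result is a polynomial in $\m k$ of degree at most $j-1$, and the lemma follows by linearity.
\end{proof}

\begin{lem}\label{lem:grid}
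Let $\mathcal T=\{\m y\in(\R^+)^M:\sum_my_m\le1\}$. Let $\m R$ be a polynomial with matrix coefficients, of degree at most $q$, and let $J=16q^4$. Then
\[
\max_{\m y\in\mathcal T}\|\m R(\m y)\|\le2\max\big\{\|\m R(\m y)\|:\ \m y\in\mathcal T,\ J\m y\in\mathbb Z^M\big\}.
\]
\end{lem}

\begin{proof}
Denote by $\Lambda$ and $\Lambda'$ the maxima on the left and on the right, and fix $\m y\in\mathcal T$. Draw independent vectors, each equal to the $m$th basis vector with probability $y_m$, and to $0$ with the remaining probability. Let $\bar{\m y}_j\in\mathcal T$ be the mean of the first $j$ of them.

Expand a monomial of degree $k$ in $\bar{\m y}_j$, and group the terms according to which draws coincide. Its expectation is then a linear combination, with coefficients independent of $j$, of the numbers $j(j-1)\cdots(j-l+1)/j^k$ with $l\le k$. Hence $\E\,\m R(\bar{\m y}_j)=\m R_1(1/j)$ for a polynomial $\m R_1$ of degree at most $q$. We have $\|\m R_1(1/j)\|\le\Lambda$ for all $j$, and $\|\m R_1(1/J)\|\le\Lambda'$. By the law of large numbers, $\m R_1(0)=\m R(\m y)$.

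Put $a=1/(2q^2)$ and $\Lambda_1=\max_{[0,a]}\|\m R_1\|$. Each point of $[0,a]$ lies within $a^2/2$ of a point $1/j$ of this interval. By Markov's inequality,
\[
\Lambda_1\le\Lambda+\frac{a^2}2\cdot\frac{2q^2}a\,\Lambda_1=\Lambda+\frac{\Lambda_1}2 .
\]
Thus $\Lambda_1\le2\Lambda$, and $\|\m R_1'\|\le8q^4\Lambda$ on $[0,a]$. It follows that
\[
\|\m R(\m y)\|\le\|\m R_1(1/J)\|+\frac{8q^4\Lambda}J\le\Lambda'+\frac\Lambda2 .
\]
Taking the maximum over $\m y$ gives $\Lambda\le2\Lambda'$.
\end{proof}

We can now prove (\ref{eq:sharp}). If $M\le16q^4$, it follows from (\ref{eq:gamma}) with $J=M$, together with (\ref{eq:defD}) and (\ref{eq:cheb}).

Otherwise, let $J=16q^4<M$ and $\ell=\lceil M/J\rceil$, so that $M\le J\ell\le2M-1$. By Lemma \ref{lem:poly}, we may apply Lemma \ref{lem:grid} to $\m R(\m y)=\m P(J\ell\,\m y)$. If $\m y\in\mathcal T$ and $J\m y\in\mathbb Z^M$, then $\m k=J\ell\,\m y$ is a vector of integers with at most $J$ nonzero entries. The corresponding model has at most $2M$ blocks and at most $J+1$ distinct densities. By Proposition \ref{prop:gamma} and (\ref{eq:cheb}),
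\[
\|\m P(\m k)\|\le C_g(J+1)^gq^{4g+1}\le C_g\,q^{8g+1}.
\]
Lemma \ref{lem:grid} extends this bound, up to a factor $2$, to all $\m k\ge0$ with $\sum_mk_m\le J\ell$. The choice $k_m=1-\delta_{m,m_0}$ is the original model, so that $\|\m D_g(h_q)^{m_0,m_0}\|\le C_gq^{8g+1}$. Since $m_0$ is arbitrary and $\m D_g(h_q)$ is block diagonal, (\ref{eq:sharp}) is proved.

\subsection{Proof of (\ref{eq:coefficients}), (\ref{eq:expansion}) and (\ref{eq:resolvent})}

Let $\phi$ be of class $\mathcal C^k$ on $[0,K]$, with $k\ge1$, and let $\phi=\sum_{q\ge0}a_qh_q$ be its Chebyshev series. The $a_q$ are the Fourier cosine coefficients of the periodic $\mathcal C^k$ function $\phi(K\cos^2(\vartheta/2))$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:aq}
\sum_{q\ge0}(1+q)^{k-1}|a_q|\le C_k|\phi|_k .
\end{equation}
By (\ref{eq:cheb}), the series $\sum_qa_qh_q(x^2)$ converges to $f(x)=\phi(x^2)$ in $\mathcal C^{k-1}(\mathcal I)$. By (\ref{eq:gamma}), we thus have $\m D_g(\phi)=\sum_qa_q\m D_g(h_q)$ whenever $4g+2\le k$. Recall also that $\m D_g(h_0)=\delta_{g,0}\m I$. For $k=8g+2$, (\ref{eq:sharp}) and (\ref{eq:aq}) yield (\ref{eq:coefficients}).

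To prove (\ref{eq:expansion}), take $k=8p+2$. Since $\phi(\m W\m W^H)=[f(\m X)]_{11}$, the matrix to be estimated equals
\begin{equation}\label{eq:split}
\Big[\E(\chi f)(\m X)-\sum_{g<2p}\bs\Gamma_g(f)\Big]_{11}
+\sum_{g=p}^{2p-1}\eps^{2g}\m D_g(\phi)
+\Big[\E\big((1-\chi)f\big)(\m X)\Big]_{11}.
\end{equation}

For the first term, we use (\ref{eq:gamma}) at order $2p$ with $J=M$. As $M\eps^2\le\bar c\,\eps$, its norm is at most $C_p\eps^{2p}|\phi|_{8p+1}$.

For the second term, let $p\le g<2p$. Then $\min(M,q^4)^g\le M^{2(g-p)}q^{4(2p-g)}$, and (\ref{eq:sharp}) gives
\[
\eps^{2g}\|\m D_g(h_q)\|\le C_p\,\eps^{2p}(M\eps)^{2(g-p)}q^{8p+1}\le C_p\,\eps^{2p}q^{8p+1}.
\]
By (\ref{eq:aq}), the norm of the second term is at most $C_p\eps^{2p}|\phi|_{8p+2}$.

For the third term, we apply (\ref{eq:gamma}) at order $4p$, with $J=M$, to the constant function $1$. This gives $\|\E(1-\chi)(\m X)\|\le C_p\eps^{4p}$. Moreover, Wick's formula and (\ref{eq:buchholz}) show that $\|\E\m X^{2j}\|\le(2j-1)!!\,\sigma_0^{2j}$. For unit vectors $\m b_1,\m b_2$, the Cauchy--Schwarz inequality and $(1-\chi)^2\le1-\chi$ lead to
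\begin{align*}
\big|\m b_1^H\,\E\big((1-\chi)f\big)(\m X)\,\m b_2\big|^2
&\le\E\|(1-\chi)(\m X)\m b_1\|^2\ \E\|f(\m X)\m b_2\|^2\\
&\le\|\E(1-\chi)(\m X)\|\ \|\phi\|_k^2\ \|\E(\m I+\m X^2)^{2k}\|
\le C_p\,\eps^{4p}\|\phi\|_k^2 .
\end{align*}
All three terms of (\ref{eq:split}) are thus bounded by $C_p\eps^{2p}\|\phi\|_{8p+2}$, which proves (\ref{eq:expansion}).

Finally, the function $\phi(\lambda)=(\lambda-z)^{-1}$ satisfies $\|\phi\|_k\le C_k(\delta_z^{-1}+\delta_z^{-k-1})$, so that (\ref{eq:resolvent}) is a special case of (\ref{eq:expansion}).

\subsection{Proof of (\ref{eq:third}) and (\ref{eq:lower})}

By circularity, $[\m A_\pi]_{11}$ vanishes unless each pair of $\pi$ joins an odd and an even position. On at most four points, all such pairings are noncrossing. On six points, the only crossing one is $\{1,4\},\{2,5\},\{3,6\}$. It has genus $1$, and it forces all the block labels to coincide. Therefore,
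\begin{multline*}
\eps^2\tr\m D_1(\lambda^3)=\frac1{N^3}\sum_{m=1}^M\ \sum_{i_1,i_2,i_3\le L}\ \sum_{j_1,j_2,j_3\le N}r_m(i_1+j_1-i_3-j_2)\\
\times r_m(i_3+j_3-i_2-j_1)\,r_m(i_2+j_2-i_1-j_3).
\end{multline*}
Let $\bs\Sigma_m$ be the $LN\times LN$ matrix whose entry $((i,j),(i',j'))$ is $\frac1Nr_m((i-j)-(i'-j'))$. Grouping the indices as $(i_1,j_2)$, $(i_3,j_1)$, $(i_2,j_3)$, we see that the right hand side equals $\sum_m\tr\bs\Sigma_m^3$.

The matrix $\bs\Sigma_m$ is positive semidefinite, and its trace is $Lr_m(0)$. Its rank is at most $N+L-1$, because a row depends only on $i-j$. By H\"older's inequality,
\[
\tr\bs\Sigma_m^3\ge\frac{L^3r_m(0)^3}{(N+L-1)^2}\ge\frac{L\,\eps^2\,r_m(0)^3}{(1+\bar c)^2}.
\]
This proves (\ref{eq:third}).

Now let $b(\phi)=\frac1{ML}\tr\big(\E\phi(\m W\m W^H)-\m D_0(\phi)\big)$. The above list of pairings shows that $b(\lambda^k)=0$ for $k\le2$, and that $b(\lambda^3)=\frac{\eps^2}{ML}\tr\m D_1(\lambda^3)$. From
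\[
\frac1{\lambda-z}=-\sum_{k=0}^3\frac{\lambda^k}{z^{k+1}}+\frac1{z^4}\,\frac{\lambda^4}{\lambda-z}
\]
we deduce that
\[
z^4\,b\Big(\frac1{\lambda-z}\Big)=-b(\lambda^3)+b\Big(\frac{\lambda^4}{\lambda-z}\Big).
\]
If $\delta_z\ge1$, then (\ref{eq:expansion}) with $p=1$ bounds the modulus of the last term by $C\eps^2/\delta_z$. Since $\gamma_N\le s^3$, we obtain (\ref{eq:lower}) with $C'=\max(s^3,2C(1+\bar c)^2)$. The proofs of Theorem \ref{thm:main} and Corollary \ref{cor:resolvent} are complete.

\begin{rem}
For the resolvent, the number of terms may grow with $N$. Let $\zeta^2=-z$ with $\mathrm{Re}\,\zeta>0$, so that $\frac1{x^2-z}=\frac1{2\zeta}\int e^{-\zeta|t|}e^{\ii tx}dt$. We integrate (\ref{eq:fourier}), and use $\|\eta\|_*^2\le900s^2\bar c\,\eps$ and $(4p)!/p!\le(4p)^{3p}$. For all $p\ge1$, this gives
\[
\Big\|\E\m Q(z)-\sum_{g<p}\eps^{2g}\m T_g(z)\Big\|\le\frac1{|\zeta|\,\mathrm{Re}\,\zeta}\Big(\frac{7200\,s^2\bar c\,\eps\,p^3}{(\mathrm{Re}\,\zeta)^4}\Big)^p .
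\]
Fix $z$ and let $L/N\to0$. If $p=\lfloor a(N/L)^{1/3}\rfloor$ with $a=a(z,s,\bar c)>0$ small enough, the error is $\mathcal O\big(e^{-a(N/L)^{1/3}}\big)$.
\end{rem}

\end{document}
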